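# The exact worst-case loss of reduced-dimension linear fusion filters for proper hypercomplex systems with multiple packet dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper tessarine systems are known to have an optimal linear fusion filter of reduced dimension when each measurement component is dropped independently and replaced by its last received value. This paper determines how far that reduction extends. We consider linear filters with deterministic gains, any notion of properness defined by a transposition-closed matrix algebra, and arrival probabilities compatible with that algebra. We find the exact worst-case ratio, over systems of all sizes, between the errors of the best reduced filter and the best linear filter. For a hypercomplex number system with a positive conjugation, the ratio is one if and only if the units are orthonormal and unitary. In dimension four this leaves four isolated systems and a one-parameter family containing the tessarines. Splitting a $d$-component filter into $d$ real filters by an indecomposable orthogonal transform costs a worst-case factor of at least $1+1/(9d)$ when $d>2$ is not a multiple of four. The order $1/d$ is attained for infinitely many $d$. Two examples show that rotating the transmitted tessarine axes can make the loss unbounded.

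## 1. Introduction

Measurements sent through a sensor network may fail to arrive, and a common remedy is to reuse the last value received. Linear least-mean-squares (LLMS) estimation under this model of multiple packet dropouts is well established [2]. Its centralized multi-sensor version, however, becomes expensive as the dimension grows.

Hypercomplex processing lowers this cost. If the signals are proper, the widely linear estimator [3] can be replaced by one with far fewer coefficients. This has been developed for quaternions [4] and tessarines [5], and applied to fusion with delayed and missing measurements [6,7].

Fernández-Alcalá, Jiménez-López, Le Bihan and Cheong Took [1] showed that the $\mathbb T_1$- and $\mathbb T_2$-proper reductions remain optimal when the four tessarine components are dropped independently. They proposed other algebras and other properness conditions as future work. Such an extension is not automatic. Without dropouts, the Kalman recursion stays in any transposition-closed algebra that contains the model. Componentwise dropouts act in a particular basis, and they can take the optimal filter out of the algebra.

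This paper treats all such algebras and bases at once, for linear filters with deterministic gains and arrival probabilities compatible with the algebra. Its contributions are:

1. An exact formula for the worst-case loss of the reduced filter. One sensor, with any fixed arrival probability in $(0,1)$ and a state of growing size, suffices for the lower bound.
2. The smallest algebra of coefficients that always contains an optimal filter.
3. A test for zero loss in hypercomplex number systems, the complete list of lossless systems in dimension four and, for orthonormal units, a test for unbounded loss.
4. A lower bound on the loss of splitting into real filters by an indecomposable orthogonal transform, of sharp order for infinitely many dimensions.

The fusion results in [1,6,7] give sufficient conditions for one algebra in its standard basis. To our knowledge, neither a converse nor a worst-case loss was known for other algebras and bases.

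Several of the tools have precedents. The question of when a structured estimator is optimal is classical in regression [8] and has been studied for graph filters [9]. Bounds of Kantorovich type on the resulting inefficiency are also classical [10]. Here the disturbing covariance cannot be chosen freely, because the system itself generates it. For orthonormal bases, our zero-loss condition is of the commuting-square type, whose link with Hadamard matrices goes back to Popa [11]. Orthonormal bases of unitaries in complex algebras are studied in [12,13], and nearly flat orthogonal matrices in [14–16].

Section 2 defines properness for a general algebra, and Section 3 formulates the filtering problem. Section 4 states the theorems, and Section 5 evaluates the loss in two tessarine examples. Section 6 concludes. All proofs are in the appendices.

### 1.1. Notations

Random vectors are real and have finite variance. Signals and additive noises have zero mean. We write $\Gamma_{xy}=E[xy^{\mathsf T}]$ and $\Gamma_x=\Gamma_{xx}$. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order. Further, $X^+$ is the pseudoinverse, $\|X\|_F$ is the Frobenius norm, $\lambda_{\max}$ is the largest eigenvalue, and $\mathrm i=\sqrt{-1}$.

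## 2. Definitions and Preliminaries

**Definition 1.** A *properness structure* is a subalgebra $\mathcal A\subset\mathbb R^{d\times d}$ that contains $I$ and is closed under transposition. An *$\mathcal A$-matrix* is a matrix whose $d\times d$ blocks all lie in $\mathcal A$. Random vectors are jointly *$\mathcal A$-proper* if their covariances and cross-covariances are $\mathcal A$-matrices.

Such an algebra is isomorphic to a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$, with transposition corresponding to conjugate transposition. A filter whose gains are $\mathcal A$-matrices splits accordingly, which is the source of the computational saving.

**Remark 1.** The tessarines have units $1,\eta,\eta',\eta''=\eta\eta'$, which commute and satisfy $\eta^2=-1$ and $\eta'^2=1$. They are isomorphic to $\mathbb C\oplus\mathbb C$, with $\eta=(\mathrm i,\mathrm i)$ and $\eta'=(1,-1)$. $\mathbb T_2$-properness says that the two complex parts are uncorrelated as real vectors, and $\mathbb T_1$-properness adds that each part is proper. The corresponding structures are

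- $\mathcal T_1$, the algebra of multiplications by a tessarine;
- $\mathcal T_2\cong\mathbb R^{2\times2}\oplus\mathbb R^{2\times2}$, the matrices that commute with multiplication by $\eta'$.

Let $\mathcal E$ be the Frobenius-orthogonal projection onto $\mathcal A$, applied blockwise to larger matrices. For $A,A'\in\mathcal A$,
$$
\operatorname{tr}(A\,\mathcal E(X))=\operatorname{tr}(AX),\qquad \mathcal E(AXA')=A\,\mathcal E(X)A'. \tag{1}
$$
The map $\mathcal E$ commutes with transposition. It also preserves positive definiteness and semidefiniteness, as one sees by taking $A$ in (1) to be a spectral projection of $\mathcal E(X)$.

**Definition 2.** A *minimal frame* is a matrix $U\in\mathbb R^{d\times r}$ such that $U^{\mathsf T}U=I_r$ and $P=UU^{\mathsf T}$ is a minimal nonzero orthogonal projection in $\mathcal A$. The structure is *multiplicity-free* if $U^{\mathsf T}\mathcal AU$ acts irreducibly on $\mathbb R^r$ for every minimal frame.

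Every orthogonal projection in $\mathcal A$ is a sum of minimal ones. Applying minimality to the spectral projections of $PSP$ gives
$$
U^{\mathsf T}SU\in\mathbb R I_r\qquad\text{for every symmetric }S\in\mathcal A. \tag{2}
$$
The algebras $\mathcal T_1$ and $\mathcal T_2$, and the algebra of diagonal matrices, are multiplicity-free.

**Definition 3.** A *hypercomplex system* is a real associative unital algebra $\mathbb A$ of dimension $d$, equipped with:

- a *positive conjugation*, that is, a linear involution with $(xy)^*=y^*x^*$ for which $\langle x,y\rangle=\tau(x^*y)$ is an inner product, where $L_ax=ax$ and $\tau(a)=\operatorname{tr}(L_a)/d$;
- a basis of *units* $b_1=1,b_2,\dots,b_d$, scaled to have norm one.

An element $b$ is *unitary* if $bb^*=1$.

We identify $\mathbb A$ isometrically with $\mathbb R^d$. Since $L_a^{\mathsf T}=L_{a^*}$, the set $\{L_a:a\in\mathbb A\}$ is a properness structure. It is the analogue of $\mathcal T_1$.

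## 3. Problem formulation

Fix a properness structure $\mathcal A$ and a basis $b_1,\dots,b_d$ of $\mathbb R^d$, with dual basis $f_1,\dots,f_d$. The coordinates in this basis are the transmitted components.

A state $x(t)$, with entries $x_1(t),\dots,x_n(t)\in\mathbb R^d$, is observed by $R$ sensors:
$$
x(t+1)=F(t)x(t)+u(t),\qquad z^{(i)}(t)=x(t)+v^{(i)}(t),\quad i=1,\dots,R.
$$
The noises are jointly white, possibly correlated at equal times, and uncorrelated with $x(0)$. As in [1], the fusion center receives $y^{(i)}(1)=z^{(i)}(1)$ and, for $t\ge2$,
$$
y_j^{(i)}(t)=G_j^{(i)}(t)z_j^{(i)}(t)+\big(I-G_j^{(i)}(t)\big)y_j^{(i)}(t-1),
\qquad
G_j^{(i)}(t)=\sum_{\nu}\gamma^{(i)}_{j,\nu}(t)\,b_\nu f_\nu^{\mathsf T}.
$$
The $\gamma^{(i)}_{j,\nu}(t)$ are Bernoulli variables with known means $p^{(i)}_{j,\nu}(t)\in(0,1]$. They are independent of one another and of the state and noises. Put $\Pi_j^{(i)}(t)=E[G_j^{(i)}(t)]$.

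The system is *admissible* if:

- every $F(t)$ is an $\mathcal A$-matrix;
- the initial state and the noises are jointly $\mathcal A$-proper;
- every $\Pi_j^{(i)}(t)$ lies in $\mathcal A$.

**Remark 2.** The last condition always holds if the probabilities do not depend on $\nu$. For $\mathcal T_1$ in the standard basis, this is the condition of [1]. For $\mathcal T_2$ it reads $p_1=p_{\eta'}$ and $p_\eta=p_{\eta''}$, because multiplication by $\eta'$ exchanges these pairs of units. Proposition 1 of [1] prints this pairing with $\eta$ and $\eta'$ interchanged.

Let $J(t)$ be the minimum of $E\|x(t)-\hat x(t)\|^2$ over linear functions $\hat x(t)$ of the data received up to time $t$, with deterministic coefficients. For a subalgebra $\mathcal B\subset\mathbb R^{d\times d}$, let $J_{\mathcal B}(t)$ be the minimum when the coefficients must be $\mathcal B$-matrices. No restriction is placed on the memory of the filter.

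**Definition 4.** The *loss* $\Lambda$ of the structure and basis is the least constant such that $J_{\mathcal A}(t)\le\Lambda J(t)$ for all admissible systems and all $n,R,t$. If there is no such constant, $\Lambda=\infty$.

The dropouts enter through the map $\Delta$ and the set $\mathcal D$ defined by
$$
\Delta(M)=\sum_\nu (f_\nu^{\mathsf T}Mf_\nu)\,b_\nu b_\nu^{\mathsf T},
\qquad
\mathcal D=\{\Delta(M):M\in\mathcal A,\ M\succ0\}.
$$
The change of variables below is implicit in the innovation formulas of [1,2]. Sensor and entry indices are omitted.

**Proposition 1.** *For an admissible system, put $\tilde z(1)=y(1)$ and*
$$
\tilde z(t)=\Pi(t)^{-1}\big[y(t)-(I-\Pi(t))y(t-1)\big],\qquad t\ge2.
$$
*Stack all entries, sensors and instants up to $t$.*

1. *We have $\tilde z=z+w$, where $w$ is uncorrelated with $x$ and $z$. The covariance $W=\Gamma_w$ is block diagonal, and each block equals $\Delta(M)$ for some $M\in\mathcal A$ with $M\succeq0$.*
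2. *With $\varphi(W)=\min_K\{E\|x(t)-Kz\|^2+\operatorname{tr}(KWK^{\mathsf T})\}$,*
$$
J(t)=\varphi(W),\qquad J_{\mathcal A}(t)=\varphi(\mathcal E(W)). \tag{3}
$$

Thus the best reduced filter is recursive. It is the Kalman filter for $\tilde z$, designed with $\mathcal E(W)$ in place of $W$.

## 4. Limits of reduced-dimension fusion filtering

For $D\in\mathcal D$, put
$$
N(D)=\mathcal E(D)^{1/2}D^{-1}\mathcal E(D)^{1/2}.
$$
For a minimal frame $U$ with $r$ columns, let $\mathcal Y(U)$ be the convex hull of $I_r$ and the matrices
$$
V^{\mathsf T}N(D)V,\qquad D\in\mathcal D,\quad V\in\mathcal AU,\quad V^{\mathsf T}V=I_r.
$$
The first theorem reduces the worst case over all systems to a problem about matrices of order at most $d$.

**Theorem 1.** *For every properness structure and every basis,*
$$
\Lambda=\sup_{U}\ \sup_{Y\in\mathcal Y(U)}\frac{r}{\operatorname{tr}(Y^{-1})}. \tag{4}
$$
*For any fixed $p\in(0,1)$ and $t\ge2$, this value is approached, as $n$ is allowed to grow, by time-invariant systems with one sensor, $F=0$ and all arrival probabilities equal to $p$. Moreover,*
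$$
\Lambda\le\sup_{D\in\mathcal D}\lambda_{\max}\big(\mathcal E(D)\,\mathcal E(D^{-1})\big), \tag{5}
$$
*with equality if $\mathcal A$ is multiplicity-free.*

When $\Lambda>1$, one may try to recover optimality with another algebra of coefficients. The next result says which algebra is needed.

**Theorem 2.** *Let $\widehat{\mathcal A}$ be the algebra generated by $\mathcal A$ and $\mathcal D$. A subalgebra $\mathcal B\subset\mathbb R^{d\times d}$ satisfies $J_{\mathcal B}(t)=J(t)$ for all admissible systems and all $t$ if and only if $\mathcal B\supset\widehat{\mathcal A}$. In particular, $\Lambda=1$ if and only if $\mathcal D\subset\mathcal A$.*

In the standard basis, $\Delta$ keeps the diagonal of a matrix. This operation preserves $\mathcal T_1$ and $\mathcal T_2$, which recovers the optimality found in [1].

**Theorem 3.** *Consider a hypercomplex system with $\mathcal A=\{L_a\}$, whose components along the units are transmitted.*

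1. *$\Lambda=1$ if and only if the units are orthonormal and unitary.*
2. *Suppose that the units are orthonormal. Then $\Lambda=\infty$ if and only if the left ideal generated by the noninvertible units contains a nonzero two-sided ideal. For commutative $\mathbb A$, this means that some unit is a zero divisor.*
3. *Let $d=4$. Then $\Lambda=1$ if and only if the units are unitary and, after reordering and changes of sign, are $1,\eta,\omega,\eta\omega$ with one of the multiplication rules in Table 1.*

**Table 1.** The four-dimensional hypercomplex systems with no loss.

| System | $\eta^2$ | $\omega^2$ | $\omega\eta$ | Algebra |
|---|---|---|---|---|
| Quaternions | $-1$ | $-1$ | $-\eta\omega$ | $\mathbb H$ |
| Split quaternions | $-1$ | $1$ | $-\eta\omega$ | $\mathbb R^{2\times2}$ |
| Klein group algebra | $1$ | $1$ | $\eta\omega$ | $\mathbb R^4$ |
| Cyclic group algebra | $1$ | $\eta$ | $\eta\omega$ | $\mathbb R^2\oplus\mathbb C$ |
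| Twisted tessarines, $0\le\phi\le\pi/2$ | $-1$ | $\cos\phi+\eta\sin\phi$ | $\eta\omega$ | $\mathbb C\oplus\mathbb C$ |

The ordinary tessarines are the case $\phi=0$.

Finally, consider the splitting into $d$ real filters of order $n$. Here $\mathcal A$ consists of the diagonal matrices, and the vectors $b_\nu^{\mathsf T}$ are the rows of an orthogonal matrix $B$. Call $B$ *indecomposable* if no permutation of its rows and columns makes it block diagonal with at least two blocks. A decomposable $B$ describes several separate signals of lower dimension. A *Hadamard matrix* is a square $\pm1$ matrix with orthogonal columns.

**Theorem 4.** *Let $\mathcal A$ be the diagonal matrices, and let $B$ be orthogonal and indecomposable.*

1. *$\Lambda=1$ if and only if $\sqrt d\,B$ is a Hadamard matrix.*
2. *If $d>2$ and $4\nmid d$, then $\Lambda\ge1+\dfrac1{9d}$.*
3. *If a Hadamard matrix of order $d+1$ exists, as it does for $d=2^k-1$, then some such $B$ has $\Lambda\le1+\dfrac4{d+1}$.*

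## 5. Numerical Examples

Both examples keep the tessarine signals of [1] and rotate the axes along which the components are transmitted. The values come from the theorems, not from simulation.

### 5.1. Example 1

Take $\mathcal A=\mathcal T_1$ and, for $0\le\theta<\pi/4$, the basis
$$
1,\qquad\eta',\qquad\eta\cos\theta+\eta''\sin\theta,\qquad-\eta\sin\theta+\eta''\cos\theta .
$$
Put $s=\sin2\theta$. The products $b_\nu b_\nu^*$ are $1,\,1,\,1+s\eta',\,1-s\eta'$. Up to scale, the positive definite elements of $\mathcal T_1$ are $L_{1+\mu\eta'}$ with $|\mu|<1$. In this basis they give $D=\operatorname{diag}(1,1,1+s\mu,1-s\mu)$.

By (C1) in Appendix C, $\mathcal E(D)$ and $\mathcal E(D^{-1})$ are the multiplications by
$$
1+\frac{s^2\mu}{2}\eta'
\qquad\text{and}\qquad
\frac12+\frac{1-s^2\mu\eta'}{2(1-s^2\mu^2)} .
$$
Their product has eigenvalues
$$
1+\frac{s^2\mu^2\,(2-s^2\mp s^2\mu)}{4(1-s^2\mu^2)} .
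$$
The larger one increases with $|\mu|$, so equality in (5) gives
$$
\Lambda=1+\tfrac12\tan^2 2\theta .
$$
At $\theta=\pi/4$ the last two units are zero divisors, and Theorem 3 gives $\Lambda=\infty$.

**Table 2.** Worst-case loss of $\mathbb T_1$-proper processing in Example 1.

| $\theta$ | $0^\circ$ | $5^\circ$ | $15^\circ$ | $30^\circ$ | $40^\circ$ | $45^\circ$ |
|---|---|---|---|---|---|---|
| $\Lambda$ | $1$ | $1.016$ | $1.167$ | $2.5$ | $17.08$ | $\infty$ |

For $0<\theta<\pi/4$ and $\mu\ne0$, the eigenvalue $1+s\mu$ of $D$ is simple, so $b_3b_3^{\mathsf T}\in\widehat{\mathcal A}$. Since $b_3$ is invertible, the matrices $L_ab_3b_3^{\mathsf T}L_c^{\mathsf T}$ span $\mathbb R^{4\times4}$. By Theorem 2, only full widely linear processing is then always optimal, however small $\theta$ is.

### 5.2. Example 2

For $0<\theta<\pi/2$, take the basis
$$
1,\qquad\eta,\qquad\eta'\cos\theta+\eta''\sin\theta,\qquad-\eta'\sin\theta+\eta''\cos\theta .
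$$
These units are orthonormal and unitary, so $\mathcal T_1$ has $\Lambda=1$.

For $\mathcal T_2$, let $M$ be the orthogonal projection onto the line through $\eta+\eta''$. It lies in $\mathcal T_2$, and in this basis
$$
D_0=\Delta(M)=\tfrac12\operatorname{diag}(0,1,\sin^2\theta,\cos^2\theta).
$$
We have $\mathcal E(D_0)=\tfrac12(D_0+L_{\eta'}D_0L_{\eta'})$. The kernels of the two terms are the lines through $1$ and $\eta'$, so $\mathcal E(D_0)\succeq cI$ for some $c>0$.

The matrix $D=D_0+\varepsilon I$ lies in $\mathcal D$ and has $\operatorname{tr}\mathcal E(D^{-1})\ge1/\varepsilon$. Equality in (5) gives $\Lambda\ge c/(4\varepsilon)$ for every $\varepsilon>0$. Hence an arbitrarily small rotation, harmless to the $\mathbb T_1$ reduction, gives the $\mathbb T_2$ reduction the loss $\Lambda=\infty$.

## 6. Discussion

Under componentwise dropouts, the validity of a dimension reduction depends on the units as well as on the algebra. In dimension four, the $\mathbb T_1$-type reduction of [1] extends without loss to the systems in Table 1 and to no other system satisfying Definition 3. Theorem 1 gives the worst-case loss for every remaining structure and basis.

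The results concern deterministic linear gains and independent Bernoulli arrivals. The extremal systems have growing state size, so a given small system may lose much less than $\Lambda$. We do not determine the loss for fixed $n$ and $R$. Nor do we extend Table 1 to all dimensions. By Theorem 3, doing so for the algebra $\mathbb R^d$ alone amounts to classifying the Hadamard matrices of order $d$.

## Appendix A. Proofs of Proposition 1 and Theorem 1

### A.1. Proposition 1

Write $z_\nu=f_\nu^{\mathsf T}z$, and similarly for $y$ and $w$. We have $w(1)=0$ and, for $t\ge2$,
$$
w_\nu(t)=\Big(\frac{\gamma_\nu(t)}{p_\nu(t)}-1\Big)\big(z_\nu(t)-y_\nu(t-1)\big).
$$
The first factor is centered and independent of $x$, $z$ and all other Bernoulli variables. Hence distinct components of the stacked $w$ are uncorrelated with each other and with $x$ and $z$.

Set $p_\nu(1)=1$. The last arrival before $t$ occurs at time $s$ with probability $\pi_\nu(s)=p_\nu(s)\prod_{s<s'<t}(1-p_\nu(s'))$. With $C_s=\Gamma_{z(t)-z(s)}\in\mathcal A$,
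$$
E[w_\nu(t)^2]=\big(p_\nu(t)^{-1}-1\big)\sum_{s<t}\pi_\nu(s)\,f_\nu^{\mathsf T}C_sf_\nu . \tag{A1}
$$
Let
$$
A_s=\sum_\nu\big[(p_\nu(t)^{-1}-1)\pi_\nu(s)\big]^{1/2}b_\nu f_\nu^{\mathsf T}.
$$
By interpolation, $A_s$ is a product of polynomials in $\Pi(2),\dots,\Pi(t)$, so it lies in $\mathcal A$. Equation (A1) says that $\Gamma_{w(t)}=\Delta\big(\sum_sA_sC_sA_s^{\mathsf T}\big)$. This proves part 1.

The map $y\mapsto\tilde z$ and its inverse are $\mathcal A$-matrices. In particular, $J(t)=\varphi(W)$. For an $\mathcal A$-matrix $K$, (1) gives $\operatorname{tr}(KWK^{\mathsf T})=\operatorname{tr}(K\mathcal E(W)K^{\mathsf T})$.

An unrestricted minimizer in $\varphi(\mathcal E(W))$ is $\Gamma_{xz}(\Gamma_z+\mathcal E(W))^+$. It is an $\mathcal A$-matrix, because the pseudoinverse of a symmetric matrix is a polynomial in that matrix. This proves (3). ∎

### A.2. The upper bound in (4)

Let $\Lambda_0$ be the right side of (4), and assume that it is finite. Replace each block $\Delta(M)$ of $W$ by $\Delta(M+\varepsilon I)$. As $\varepsilon\downarrow0$, both values in (3) decrease to their original values, since the infima over $\varepsilon$ and $K$ commute. We may therefore assume that $W=\operatorname{diag}(D_l)$ with $D_l\in\mathcal D$. Let $w$ be any noise with this covariance that is uncorrelated with the state and with $z$.

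Fix one entry $x=x_j(t)$ and put
$$
\bar W=\mathcal E(W),\qquad K=\Gamma_{xz}(\Gamma_z+\bar W)^{-1},\qquad e_0=x-Kz .
$$
Then $\Gamma_{e_0z}=K\bar W$. The contribution of this entry to $J_{\mathcal A}(t)$ is $\operatorname{tr}\Sigma$, where
$$
\Sigma=\Gamma_{e_0}+K\bar WK^{\mathsf T}=\Gamma_{xe_0}\in\mathcal A .
$$

We use a covariance inequality of Cramér–Rao type, with the test vector
$$
g=e_0-K\bar WW^{-1}w .
$$
It satisfies $\Gamma_{g\tilde z}=K\bar W-K\bar W=0$. The error $e$ of any linear estimator of $x$ from $\tilde z$ therefore has $\Gamma_{eg}=\Gamma_{xg}=\Sigma$.

Let $U$ be a minimal frame. By (2), $U^{\mathsf T}\Sigma U=\sigma I_r$. Suppose that $\sigma>0$. Write $K_l$ for the blocks of $K$, and put $T_l=\mathcal E(D_l)^{1/2}K_l^{\mathsf T}U\in\mathcal AU$. By (2) again,
$$
U^{\mathsf T}\Gamma_{e_0}U=\sigma\alpha_0I_r,\qquad T_l^{\mathsf T}T_l=\sigma\alpha_lI_r,
$$
where the $\alpha$'s are nonnegative and sum to one. For $\alpha_l>0$, put $V_l=T_l/\sqrt{\sigma\alpha_l}$. Then
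$$
U^{\mathsf T}\Gamma_gU=\sigma Y,\qquad Y=\alpha_0I_r+\sum_l\alpha_lV_l^{\mathsf T}N(D_l)V_l\in\mathcal Y(U). \tag{A2}
$$
The covariance of $U^{\mathsf T}e-Y^{-1}U^{\mathsf T}g$ equals $U^{\mathsf T}\Gamma_eU-\sigma Y^{-1}$ and is positive semidefinite. Consequently,
$$
\operatorname{tr}(U^{\mathsf T}\Gamma_eU)\ \ge\ \sigma\operatorname{tr}(Y^{-1})\ \ge\ \frac{\operatorname{tr}(U^{\mathsf T}\Sigma U)}{\Lambda_0}.
$$
The inequality between the outer terms is trivial if $\sigma=0$. Summing over minimal projections that add up to $I$, and then over $j$, gives $J_{\mathcal A}(t)\le\Lambda_0J(t)$.

### A.3. The lower bound in (4)

The construction uses a measurement noise that cancels on averaging, while the dropout noise it generates does not.

Take any $Y\in\mathcal Y(U)$, written as in (A2) with terms $l=1,\dots,k$ and $D_l=\Delta(M_l)$, where $M_l\in\mathcal A$ and $M_l\succ0$. By continuity, we may assume that $k\ge1$ and that all the weights, including $\alpha_0$, are positive. Put
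$$
Q_l=\sqrt{\alpha_l}\,\mathcal E(D_l)^{1/2}V_l\in\mathcal AU,\qquad \kappa=\frac{1-p}{p}.
$$

Let $\xi(t)$ and $\zeta_1(t),\dots,\zeta_k(t)$ be independent white Gaussian sequences, with covariances $I_r/\alpha_0$ and $M_l/(2\kappa)$. Use one sensor and $n=2hk$ entries:
$$
x_{l,c}(t)=\frac{Q_l\,\xi(t)}{\sqrt{2h}},\qquad v_{l,c}(t)=(-1)^c\zeta_l(t),\qquad c=1,\dots,2h .
$$
This is a time-invariant system with $F=0$ and $u(t)=x(t+1)$. It is admissible because $Q_lQ_{l'}^{\mathsf T}\in\mathcal A$.

Since $z$ is white, (A1) shows that for $t\ge2$ the noise $w_{l,c}(t)$ has covariance
$$
D_{l,h}=2\kappa\,\Delta(\Gamma_{z_{l,c}})=D_l+\frac{\kappa}{h\alpha_0}\Delta(Q_lQ_l^{\mathsf T}).
$$
This does not depend on $c$, and it tends to $D_l$ as $h\to\infty$.

Earlier values of $\tilde z$ are uncorrelated with $x(t)$ and $\tilde z(t)$, so they can be discarded. At time $t$,
$$
\frac1{\sqrt{2h}}\sum_c\tilde z_{l,c}(t)=Q_l\,\xi(t)+\bar w_l ,
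$$
where the $\bar w_l$ are uncorrelated and have covariances $D_{l,h}$. Combinations over $c$ whose coefficients sum to zero are uncorrelated with these sums and with $\xi(t)$. They can be discarded too.

By (2), $\sum_lQ_l^{\mathsf T}Q_l=qI_r$ with $q>0$. The information form of the LLMS error gives
$$
J(t)=q\operatorname{tr}\Big[\Big(\alpha_0I_r+\sum_lQ_l^{\mathsf T}D_{l,h}^{-1}Q_l\Big)^{-1}\Big]\longrightarrow q\operatorname{tr}(Y^{-1}).
$$
By (3), $J_{\mathcal A}(t)$ is the same expression with $\mathcal E(D_{l,h})$ in place of $D_{l,h}$. Since $Q_l^{\mathsf T}\mathcal E(D_l)^{-1}Q_l=\alpha_lI_r$, it tends to $qr$. The ratio tends to $r/\operatorname{tr}(Y^{-1})$, which proves (4) and the statement about one sensor.

### A.4. The spectral formula (5)

Let $\lambda(D)$ be the largest eigenvalue of
$$
\mathcal E(N(D))=\mathcal E(D)^{1/2}\mathcal E(D^{-1})\mathcal E(D)^{1/2}.
$$
This is the eigenvalue that appears in (5). By (1), $\operatorname{tr}(N(D)^{-1})=d$. Hence $\operatorname{tr}N(D)\ge d$ and $\lambda(D)\ge1$.

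For $V$ as in the definition of $\mathcal Y(U)$, the projection $VV^{\mathsf T}$ lies in $\mathcal A$. Thus (1) gives $\operatorname{tr}(V^{\mathsf T}N(D)V)\le r\lambda(D)$. Together with $r/\operatorname{tr}(Y^{-1})\le\operatorname{tr}(Y)/r$, this proves (5).

Now let $\mathcal A$ be multiplicity-free, and fix $D$. Choose a minimal frame $U$ whose range lies in the top eigenspace of $\mathcal E(N(D))$. By (2), each element of the algebra $\mathcal C=U^{\mathsf T}\mathcal AU$ is a multiple of an orthogonal matrix. The orthogonal elements $O\in\mathcal C$ therefore form a compact group that spans $\mathcal C$, and each $UO$ lies in $\mathcal AU$.

Let $Y$ be the Haar average of $(UO)^{\mathsf T}N(D)(UO)$. It lies in $\mathcal Y(U)$, because the convex hull of a compact set of matrices is compact. It is symmetric and commutes with $\mathcal C$, so irreducibility makes it scalar. Its trace is $r\lambda(D)$. Hence $Y=\lambda(D)I_r$ and $\Lambda\ge\lambda(D)$. ∎

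## Appendix B. Proof of Theorem 2

The blocks of $W$ lie in the linear span of $\mathcal D$. Hence the optimal gain $\Gamma_{xz}(\Gamma_z+W)^+$ is an $\widehat{\mathcal A}$-matrix, and so is the map $y\mapsto\tilde z$. This proves sufficiency.

For necessity, take $A\in\mathcal A$ and $D=\Delta(M)$ with $M\in\mathcal A$, $M\succ0$. Use $R=1$, $n=3$, $F=0$ and all arrival probabilities equal to $1/2$. Set
$$
x=\sqrt\varepsilon\,(\xi,\ \xi,\ A\xi),\qquad v=(\zeta,\ -\zeta,\ \zeta'),
$$
where $\xi,\zeta,\zeta'$ are independent white sequences with covariances $I$, $M/2$ and $M/2$.

The vector $\tilde z(2)$ has nonsingular covariance, and $\tilde z(1)$ is uncorrelated with it and with $x(2)$. The coefficient of $y(2)$ in an optimal estimator of $x(2)$ is therefore unique and equals $2\Gamma_x\Gamma_{\tilde z(2)}^{-1}$. By assumption, it is a $\mathcal B$-matrix.

As $\varepsilon\to0$, $\Gamma_{\tilde z(2)}$ tends to $\Gamma_0=\Gamma_v+\operatorname{diag}(D,D,D)$. This matrix does not couple the third entry with the first two, and
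$$
(AD^{-1},\ AD^{-1},\ 0)\,\Gamma_0=(A,\ A,\ 0).
$$
The third block row of $\Gamma_x/\varepsilon$ is $(A,A,AA^{\mathsf T})$. Hence the $(3,1)$ block of $\varepsilon^{-1}\Gamma_x\Gamma_{\tilde z(2)}^{-1}$ tends to $AD^{-1}$.

Since $\mathcal B$ is closed, $AD^{-1}\in\mathcal B$. Taking $A=I$ and using the Cayley–Hamilton theorem gives $D\in\mathcal B$. Then $A=(AD^{-1})D\in\mathcal B$ for every $A\in\mathcal A$. ∎

## Appendix C. Proof of Theorem 3

For $a,b\in\mathbb A$, we have $\operatorname{tr}(L_a\,bb^{\mathsf T})=\tau(b^*ab)=\tau(abb^*)$. By (1), this means that
$$
\mathcal E(bb^{\mathsf T})=\frac1d\,L_{bb^*}. \tag{C1}
$$

### C.1. Part 1

If the units are orthonormal and unitary, then $\Delta(L_m)=\sum_\nu\tau(mb_\nu b_\nu^*)\,b_\nu b_\nu^{\mathsf T}=\tau(m)I$. Theorem 2 gives $\Lambda=1$.

Conversely, suppose that $\Lambda=1$. By Theorem 2 and linearity, for each $m=m^*$ there is $h(m)\in\mathbb A$ with $\Delta(L_m)=L_{h(m)}$. Applying both sides to $f_\nu$ gives
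$$
h(m)f_\nu=\langle f_\nu,mf_\nu\rangle\,b_\nu .
$$
The element $h=h(1)$ is invertible, since $\Delta(I)\succ0$. Hence
$$
f_\nu=\|f_\nu\|^2h^{-1}b_\nu,\qquad
h(m)h^{-1}b_\nu=\frac{\tau(mf_\nu f_\nu^*)}{\|f_\nu\|^2}\,b_\nu . \tag{C2}
$$
Because $b_1=1$, the element $h(m)h^{-1}$ is a real scalar. The fraction in (C2) is therefore independent of $\nu$. This holds for every self-adjoint $m$, so $f_\nu f_\nu^*/\|f_\nu\|^2$ is independent of $\nu$.

By the first identity in (C2), each $b_\nu b_\nu^*$ is then a positive multiple of $b_1b_1^*=1$. The normalization $\|b_\nu\|=1$ makes $b_\nu$ unitary. Finally, (C1) shows that
$$
L_h=\mathcal E(L_h)=\sum_\nu\|f_\nu\|^2\,\mathcal E(b_\nu b_\nu^{\mathsf T})
$$
is scalar. Thus each $f_\nu$ is parallel to $b_\nu$, and the units are orthogonal.

### C.2. Part 2

The matrix $N(D)$ is unchanged when $D$ is rescaled. We may therefore take $D=\Delta(L_m)$ with $\tau(m)=1$. Then
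$$
D=\sum_\nu\delta_\nu b_\nu b_\nu^{\mathsf T},\qquad\delta_\nu=\tau(mb_\nu b_\nu^*),\qquad\delta_1=1,\qquad\sum_\nu\delta_\nu=d .
$$
By (C1) applied to $b_1$, and since $\operatorname{tr}\mathcal E(D)=d$,
$$
d^{-1}I\preceq\mathcal E(D)\preceq dI. \tag{C3}
$$
Let $\mathbb L$ be the left ideal generated by the noninvertible units. Its orthogonal complement is also a left ideal. A minimal projection has the form $L_e=UU^{\mathsf T}$, and we use $U$ to identify $\mathbb R^r$ with $e\mathbb A$.

*Suppose that $\mathbb L$ contains no nonzero two-sided ideal.* Then $e\mathbb L^\perp\ne0$, since otherwise $\mathbb Ae\mathbb A\subset\mathbb L$. Choose a unit vector $x\in e\mathbb L^\perp$.

The quadratic form of $V^{\mathsf T}N(D)V$ at $x$ equals $\sum_\nu\langle b_\nu,cx\rangle^2/\delta_\nu$ for some $c\in\mathbb A$, and (C3) gives $\|cx\|^2\le d$. Since $cx\in\mathbb L^\perp$, only invertible units contribute. For these, $\delta_\nu\ge\beta$, where $\beta\in(0,1]$ is the least eigenvalue of the matrices $L_{b_\nu b_\nu^*}$ with $b_\nu$ invertible.

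Thus $x^{\mathsf T}Yx\le d/\beta$ for all $Y\in\mathcal Y(U)$. It follows that $\operatorname{tr}(Y^{-1})\ge\beta/d$, and (4) gives $\Lambda\le d^2/\beta$.

*Suppose that $\mathbb L$ contains a nonzero two-sided ideal.* That ideal contains a minimal projection $e$. Indeed, take $a\neq0$ in the ideal and choose $e$ below a spectral projection of $a^*a$ for a nonzero eigenvalue. Then $e\mathbb A=e\mathbb L$ has a basis of the form $ec_l^*b_{\nu_l}$, $l=1,\dots,r$, with each $b_{\nu_l}$ noninvertible.

Choose $a_l$ of norm one with $a_lb_{\nu_l}=0$. For $0<\varepsilon<1$, put $m_l=(1-\varepsilon)a_l^*a_l+\varepsilon$ and $D_l=\Delta(L_{m_l})$. The eigenvalue of $D_l$ at $b_{\nu_l}$ is $\varepsilon$.

Let $V_l=\rho_l^{-1/2}\mathcal E(D_l)^{-1/2}L_{c_l}U$, where $\rho_l>0$ is chosen by (2) so that $V_l^{\mathsf T}V_l=I_r$. By (C3), $\rho_l\le d\|L_{c_l}\|_F^2$. For $x\in e\mathbb A$,
$$
x^{\mathsf T}V_l^{\mathsf T}N(D_l)V_l\,x\ \ge\ \frac{\langle ec_l^*b_{\nu_l},x\rangle^2}{\varepsilon\, d\,\|L_{c_l}\|_F^2}.
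$$
Averaging over $l$ gives $Y\in\mathcal Y(U)$ with $Y\succeq(c_0/\varepsilon)I_r$, where $c_0>0$ does not depend on $\varepsilon$. Hence $\Lambda=\infty$.

### C.3. Part 3

By part 1, we must find the orthonormal unitary bases containing $1$. The possible algebras of dimension four are the five in Table 1.

- In $\mathbb H$, the three remaining units are orthonormal pure quaternions. Up to sign, they satisfy Hamilton's relations.

- In $\mathbb R^{2\times2}$, the unitary elements are rotations and reflections, which span two orthogonal planes. Each plane must contain two units. Up to sign, the units are $1$, the quarter turn $\eta$, a reflection $\omega$, and $\eta\omega$.

- In $\mathbb R^4$, the remaining units are $\pm1$ vectors with zero sum. There are three such vectors up to sign, and they give the Klein group.

- In $\mathbb R^2\oplus\mathbb C$, we have $\tau(a,a',w)=(a+a'+2\operatorname{Re}w)/4$. Up to sign, each unit is $(1,\epsilon,w)$ with $\epsilon=\pm1$ and $|w|=1$. Orthogonality reads $1+\epsilon\epsilon'+2\operatorname{Re}(\bar ww')=0$. Equal signs force $w'=-w$, and opposite signs force $w'=\pm\mathrm iw$. The units are therefore the powers of $\omega=(1,-1,\mathrm i)$.

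In $\mathbb C\oplus\mathbb C$, write the units as $(e^{\mathrm i(s_\nu+t_\nu)},e^{\mathrm i(s_\nu-t_\nu)})$, with $s_1=t_1=0$. The inner product of two of them is $\cos(s_\nu-s_\mu)\cos(t_\nu-t_\mu)$. Form two graphs on the units, joining a pair in the first graph if the first cosine vanishes, and in the second graph if the second vanishes.

Together these graphs cover all pairs, so one of them is connected. Conjugating the second summand exchanges $s$ and $t$, so we may assume that the second graph is connected. Then every $t_\nu$ is a multiple of $\pi/2$. Each unit thus lies in the span of $1,\eta$ or in the span of $\eta',\eta''$.

Each of these planes contains two units. Up to sign, the units are $1,\eta,\omega,\eta\omega$ with $\omega=e^{\eta\phi/2}\eta'$, so that $\omega^2=\cos\phi+\eta\sin\phi$. Replacing $\omega$ by $\eta\omega$ changes $\phi$ to $\phi+\pi$, and replacing $\eta$ by $-\eta$ changes it to $-\phi$. We may therefore take $0\le\phi\le\pi/2$.

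Conversely, the bases just displayed are orthonormal and unitary, and they realize every row of Table 1. ∎

## Appendix D. Proof of Theorem 4

Equality in (5) reads
$$
\Lambda=\sup_{m_1,\dots,m_d>0}\ \max_j\Big(\sum_\nu B_{\nu j}^2\,\delta_\nu\Big)\Big(\sum_\nu\frac{B_{\nu j}^2}{\delta_\nu}\Big),
\qquad\delta_\nu=\sum_kB_{\nu k}^2m_k . \tag{D1}
$$

*Parts 1 and 2.* Assume that $\Lambda<\infty$, and let $m$ tend to the $k$th coordinate vector. Suppose that the support of column $j$ meets that of column $k$ without being contained in it. Then the first factor in (D1) has a positive limit and the second diverges, which is impossible. Hence any two column supports are equal or disjoint. Since $B$ is indecomposable, it has no zero entries.

Put $H=\sqrt d\,B$. The same limit with $j=k$ gives
$$
\Lambda\ge d\sum_\nu B_{\nu j}^4=1+\frac1d\sum_\nu(H_{\nu j}^2-1)^2 .
$$
Let $S$ be the sign matrix of $H$, and put $Z=S-H$. Since $\big||h|-1\big|\le|h^2-1|$ for real $h$, summing over $j$ yields
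$$
\|Z\|_F^2\le d^2(\Lambda-1). \tag{D2}
$$
If $\Lambda=1$, then $H=S$ is a Hadamard matrix. Conversely, if $H$ is a Hadamard matrix, $\delta_\nu$ does not depend on $\nu$ and $\Lambda=1$. This proves part 1.

For part 2, we use the classical parity count for $\pm1$ matrices. If $d$ is odd, every off-diagonal entry of $S^{\mathsf T}S$ is odd. If $d\equiv2\pmod4$, divide the columns into two classes by the parity of their number of negative entries. At least $d(d-2)/2$ ordered pairs of distinct columns lie in a common class, and each such pair has inner product congruent to $2$ modulo $4$. In both cases, since $d\ge3$,
$$
\|S^{\mathsf T}S-dI\|_F^2\ \ge\ d(d-1)\ \ge\ \tfrac23d^2 .
$$
On the other hand, $S=H+Z$ and $H^{\mathsf T}H=dI$ give
$$
\|S^{\mathsf T}S-dI\|_F\le2\sqrt d\,\|Z\|_F+\|Z\|_F^2 .
$$
If $\|Z\|_F^2\le d/9$, the right side is at most $7d/9$. This is impossible, because $(7/9)^2<2/3$. Part 2 now follows from (D2).

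*Part 3.* We use a known orthogonalization of a Hadamard submatrix; see [16, Lemmas 3 and 4]. Normalize a Hadamard matrix of order $d+1$ so that its first row and column consist of ones, and let $C$ be the remaining block. With $\mathbf 1$ the vector of ones,
$$
C\mathbf 1=-\mathbf 1,\qquad CC^{\mathsf T}=(d+1)I-\mathbf 1\mathbf 1^{\mathsf T}.
$$
The number $c=1/(1+\sqrt{d+1})$ satisfies $dc^2+2c=1$. Hence
$$
B=\frac{C-c\,\mathbf 1\mathbf 1^{\mathsf T}}{\sqrt{d+1}}
$$
is orthogonal. It has no zero entries, so it is indecomposable.

The moduli of its entries differ by a factor of at most $q=(1+c)/(1-c)=1+2/\sqrt{d+1}$. Therefore $\max_\nu\delta_\nu\le q^2\min_\nu\delta_\nu$ in (D1). Kantorovich's inequality states that $E[X]\,E[1/X]\le(a+b)^2/(4ab)$ whenever $0<a\le X\le b$. Applied with the probability weights $B_{\nu j}^2$, it gives
$$
\Lambda\le1+\tfrac14(q-q^{-1})^2\le1+(q-1)^2=1+\frac4{d+1}. \qquad∎
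$$
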